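\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\hu}{\overline{h}}
\newcommand{\hl}{\underline{h}}
\newcommand{\eps}{\varepsilon}

\title{Borrowing smoothness across levels in extremile scalar-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for extremile regression are usually derived under smoothness of the regression operator at the level being estimated. We determine what can be achieved at an upper level when second-order smoothness is known only on an interval of upper levels, which need not contain it. The response is bounded, its conditional density is bounded above and below and is Lipschitz in the functional covariate, and the design is locally balanced. For every continuous small ball function we find the pointwise minimax risk up to constants. It depends on the level through an explicit harmonic measure $\omega$. If small ball probabilities are of order $h^d$, the smooth rate $n^{-2/(d+4)}$ persists outside the interval as long as $\omega>d/(d+4)$. It is multiplied by $(\log n)^{(d+2)/(d+4)}$ at the critical level, and becomes $n^{-(1+\omega)/(d+2)}$ beyond it. For these designs we also find the best rate of estimators that use the covariates through a fixed number of uniform kernels with deterministic bandwidths. It is polynomially slower at every upper level outside the interval.
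\end{abstract}

\section{Introduction}

The assessment of rare events calls for summaries of the tail of a conditional distribution. Assumptions on the effect of a covariate, however, are easiest to justify in the body of the distribution, where observations are plentiful. It is therefore useful to know how much an assumption made at moderate levels says about higher ones.

Extremiles \cite{DGS19} are tail summaries that interpolate the expected maxima and minima of independent copies of the response. Their regression version is due to \cite{DGS22}. Battagliola and Bladt \cite{BB} extended it to functional covariates, building on the local linear method of \cite{FN}. They use one kernel for the conditional distribution function (CDF) and another for the regression. Their rate requires the extremile operator to be twice differentiable at the target level. Their level-dependent bandwidth is that of mean regression times a constant, a choice suited to situations where all levels are equally smooth.

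Smoothness can vary with the level. In the simulation model of \cite{BB}, the extremile of level $\tau$ at a curve $u$ is $\langle\beta,u\rangle+c_\tau(1+\int|u|)$, where $c_\tau=0$ only for $\tau=1/2$. It is linear at that level and fails to be differentiable at the zero curve at all the others. This raises the question of how far the rate of \cite{BB} extends beyond the levels at which smoothness is assumed.

Minimax lower bounds with functional covariates are known for the conditional mean \cite{Mas} and the conditional CDF \cite{CR}. With finite-dimensional covariates, rates for a smooth target in the presence of a rougher nuisance are known for conditional variances \cite{Shen} and treatment effects \cite{Kennedy}. In these works the target itself is assumed smooth. Our question is closer to the stability of analytic continuation, where errors obey power laws \cite{DT,GH}. The nearest result is that of \cite{BG} on the deterministic extrapolation of Laplace transforms. A harmonic measure also enters the minimax rates of \cite{Overlap}, where the continuation is across a gap in covariate overlap. We know of no earlier minimax result on the transfer of smoothness between extremile levels.

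We answer the question for bounded responses whose conditional densities are bounded above and below and Lipschitz in the covariate, under locally balanced designs with a continuous small ball function. Second-order smoothness is assumed on an interval of upper levels, which we call a \emph{window}. No analyticity is assumed: it comes from the definition of extremiles. Our main theorem gives the minimax risk at every upper level, up to constants.

When small ball probabilities are polynomial, the rate of \cite{BB} remains attainable on a strictly larger range of levels than the window, and we locate the end of that range. Outside the window, no fixed number of uniform kernels with deterministic bandwidths attains the minimax rate, and we compute the exact loss. We also show that the transfer fails for quantiles and for finite grids of upper levels.

Section~\ref{sec:prelim} recalls extremiles and defines the harmonic measure of a window. The results and the estimator are in Section~\ref{sec:main}. Section~\ref{sec:num} evaluates the exponents in an example, and Section~\ref{sec:concl} concludes. The formal assumptions and all proofs are collected in the appendix.

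\section{Preliminaries}\label{sec:prelim}

\subsection{Extremile regression for functional covariates}

Let $X$ take values in a separable Hilbert space $E$, let $Y\in[0,1]$, and let $F(\cdot|u)$ be the CDF of $Y$ given $X=u$. Put $r(t)=\log(1/2)/\log t$ and
\[
K_t(y)=y^{r(t)}\quad(t\ge1/2),\qquad K_t(y)=1-(1-y)^{r(1-t)}\quad(t\le1/2).
\]
The conditional extremile of level $t$ is the mean of the CDF $K_t\circ F(\cdot|u)$, that is,
\[
\xi_t(u)=1-\int_0^1K_t(F(y|u))\de y.
\]
For a CDF $F$ on $[0,1]$ we write $\Xi_z(F)=1-\int_0^1F(y)^z\de y$. Thus $\xi_t(u)=\Xi_{r(t)}(F(\cdot|u))$ for $t\ge1/2$.

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$ and fix $x\in E$. Let $\B_h$ be the closed ball of radius $h$ around $x$, and set
\[
\pi_x(h)=\Pr(X\in\B_h),\qquad\sigma(h)=\{n\pi_x(h)\}^{-1/2}.
\]
Define two bandwidths $\hl<\hu$ by
\[
\sigma(\hl)=\hl,\qquad\sigma(\hu)=\hu^2.
\]
Then $\hl$ is the usual rate for a Lipschitz regression operator. Apart from a projection term, the error bound stated in \cite{BB} at a smooth level has order $h^2+\sigma(h)$, whose smallest order is $\hu^2$.\footnote{This is the order in their Theorem 3.3. Their Theorem 3.2 has a further factor $\lambda_K\le1/K$ in the variance, where $K$ is the number of basis functions. That factor cannot be retained as $K\to\infty$, since at $\tau=1/2$ the estimator combines about $n\pi_x(h)$ responses with weights summing to one. Our proofs do not use these theorems.}

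\subsection{Harmonic measure of a window}

A window is an interval $T=[\tau_1,\tau_2]$ with $1/2\le\tau_1<\tau_2<1$. Fix a target level $\tau\in[1/2,1)$ and write
\[
r=r(\tau),\qquad I=[r(\tau_1),r(\tau_2)],\qquad A=r(\tau_1)+\tfrac12,\qquad B=r(\tau_2)+\tfrac12.
\]
Let $\mathbb H$ be the open right half-plane. Consider the bounded harmonic function on $\mathbb H\setminus[A,B]$ with boundary values $1$ on $[A,B]$ and $0$ on the imaginary axis. This is the harmonic measure of the slit \cite[Section 4.3]{Ransford}. We denote its value at $r+1/2$ by $\omega$. Thus $\omega=1$ if $\tau\in T$, and $0<\omega<1$ otherwise. For $\tau\ge\tau_2$, the proof of Lemma~\ref{lem:analytic} shows that
\begin{equation}\label{eq:omega}
\omega=\frac{\Theta(r+1/2)}{\Theta(B)},\qquad
\Theta(w)=\int_w^\infty\frac{\mathrm dv}{\sqrt{(v^2-A^2)(v^2-B^2)}}.
\end{equation}
In particular, $\omega$ decreases continuously from $1$ to $0$ as $\tau$ goes from $\tau_2$ to $1$.

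\section{Minimax rates across extremile levels}\label{sec:main}

\subsection{Setting and problem formulation}

The law of $X$ is fixed and satisfies conditions (D1) and (D2) of the appendix. The first says that $\pi_x$ is continuous and vanishes only at zero. The second says that the barycentre of $X$ in $\B_h$ is within $O(h^2)$ of $x$. It is used only for upper bounds.

For a compact set of levels $T$, the model $\M(T)$ is given by (M1)--(M3). The conditional density on $[0,1]$ is bounded above and below, and is Lipschitz in the covariate as a map into $L^2(0,1)$. For each $t\in T$, the operator $\xi_t$ has a Lipschitz gradient. All these bounds are uniform. We study
\[
R_n(\tau,T)=\inf_{\hat\xi}\sup_{\M(T)}\E|\hat\xi-\xi_\tau(x)|,
\]
where the infimum is over all estimators.

\subsection{Minimax risk}

\begin{theorem}[Minimax risk]\label{th:main}
Assume (D1) and (D2). Let $T$ be a window and $\tau\in[1/2,1)$. For $n>1/\pi_x(1)$,
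\[
R_n(\tau,T)\asymp\rho_n:=\left(\int_0^{\hu}\Big[h^{2\omega}\min\{h,\sigma(h)\}^{1-\omega}\Big]^{\frac2{1+\omega}}\frac{\mathrm dh}h\right)^{\frac{1+\omega}2}.
\]
The implied constants depend only on $T$, $\tau$ and the constants in (D2) and (M1)--(M3).
\end{theorem}

Inside the window, $\rho_n=\hu^2/2$, so the rate of \cite{BB} cannot be improved over $\M(T)$. Outside it, the answer depends on the type of design.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{th:main}, the following hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi_x(h)\asymp h^d$ on $(0,1]$ for some $d>0$, then
\[
R_n(\tau,T)\asymp
\begin{cases}
n^{-2/(d+4)}&\text{if }\omega>d/(d+4),\\
n^{-2/(d+4)}(\log n)^{(d+2)/(d+4)}&\text{if }\omega=d/(d+4),\\
n^{-(1+\omega)/(d+2)}&\text{if }\omega<d/(d+4).
\end{cases}
\]
\item If $-\log\pi_x(h)\asymp h^{-q}$ as $h\downarrow0$ for some $q>0$, then $R_n(\tau,T)\asymp(\log n)^{-(1+\omega)/q}$.
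\end{enumerate}
\end{corollary}

Case (i) covers Gaussian covariates of rank $d$ at every point of their support. There is then a unique critical level $\tau_c>\tau_2$ with $\omega=d/(d+4)$. For $\tau_2<\tau<\tau_c$, dropping smoothness at the target level costs nothing in rate. From $\tau_c$ on, no estimator keeps that rate. Case (ii) covers Brownian motion at $x=0$, with $q=2$. There the rate deteriorates as soon as $\tau$ leaves the window, but it beats the Lipschitz rate at every upper level.

\subsection{Extremile estimator based on several bandwidths}

Let $\hat F_h$ be the empirical CDF of the responses whose covariates lie in $\B_h$, or the uniform CDF if there are none. Take bandwidths $h_1>\dots>h_m$ and finitely supported signed measures $\nu_1,\dots,\nu_{m-1}$ on $I$. The upper bound is attained by
\begin{equation}\label{eq:est}
\hat\xi=\Xi_r(\hat F_{h_m})+\sum_{j=1}^{m-1}\int_I\big\{\Xi_z(\hat F_{h_j})-\Xi_z(\hat F_{h_{j+1}})\big\}\,\nu_j(\mathrm dz).
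\end{equation}
The first term is a local sample extremile at the target level, computed with a small bandwidth. The other terms involve only levels in the window. They add little bias, and they cancel the noise of the first term one scale at a time. The telescoping form is borrowed from multilevel Monte Carlo \cite{Giles}.

Each $\nu_j$ comes from an $\ell^1$-penalised approximation of $y^r$ by powers $y^z$, $z\in I$, in $L^2(0,1)$. The bandwidths run from $\hu$ down to $\hl$, and $m=O(\log n)$. All these choices depend only on $T$, $\tau$, $n$ and $\pi_x$.

\subsection{Number of bandwidths}

Let $\mathcal E_m$ be the class of estimators that, for some deterministic radii $h_1,\dots,h_m$ depending on $n$, are functions of
\[
\big(Y_i,\ 1\{X_i\in\B_{h_1}\},\dots,1\{X_i\in\B_{h_m}\}\big)_{i\le n}.
\]
The estimator \eqref{eq:est} belongs to $\mathcal E_m$. The local constant version of the double kernel estimator of \cite{BB}, with uniform kernels and deterministic bandwidths, belongs to $\mathcal E_2$. So does any combination of its values over different levels with the same two bandwidths.

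\begin{theorem}[Fixed number of bandwidths]\label{th:fixed}
Assume (D1), (D2) and $\pi_x(h)\asymp h^d$ on $(0,1]$. Let $T$ be a window, let $\tau\in[1/2,1)\setminus T$, and fix $m\ge1$. With $\lambda=4\omega/\{d(1-\omega)\}$, define $\alpha_m$ by
\[
\frac1{\alpha_m}=\frac{d+4}2+\frac{d(1-\omega)}{2(1+\omega)(1+\lambda+\dots+\lambda^{m-1})}.
\]
Then, as $n\to\infty$,
\[
\inf_{\hat\xi\in\mathcal E_m}\sup_{\M(T)}\E|\hat\xi-\xi_\tau(x)|\asymp n^{-\alpha_m},
\qquad\text{and}\qquad
\alpha_m<\min\Big\{\frac2{d+4},\frac{1+\omega}{d+2}\Big\}.
\]
Moreover, there is $c>0$ such that, for every $h\le1$, an estimator in $\mathcal E_m$ whose radii are all at least $h$ has maximal risk at least $ch^{1+\omega}$.
\end{theorem}

For $m=1$ we get $\alpha_1=(1+\omega)/\{2(1+\omega)+d\}$, the classical exponent for smoothness $1+\omega$. The minimax exponent is strictly larger, so Theorem~\ref{th:main} says more than a smoothness bound for $\xi_\tau$ would. The last assertion bears on proportional bandwidth rules. If all radii are constant multiples of $\hu$, the maximal risk is at least of order $n^{-(1+\omega)/(d+4)}$.

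\subsection{Finite grids, quantiles and lower levels}

\begin{theorem}[Limits of the transfer]\label{th:limits}
Assume (D1) and (D2), let $\tau\in[1/2,1)$, and let $n$ be large.
\begin{enumerate}[label=(\roman*)]
\item If $T\subset[1/2,1)$ is finite and $\tau\notin T$, then $R_n(\tau,T)\asymp\hl$.
\item Let $T$ be a window and $\tau\notin T$. If extremiles are replaced by quantiles in (M3) and in the target, the minimax risk is at least of order $\hl$.
\item Let $T=[\tau_0,\tau_2]$ with $0<\tau_0<1/2<\tau_2<\tau$, and let $\rho_n$ be the rate for the window $[1/2,\tau_2]$. If $r$ is not an integer, then
\[
\rho_n|\log\hl|^{-(8r+4)}\lesssim R_n(\tau,T)\lesssim\rho_n.
\]
If $r$ is an integer and $\tau_0\le1-\tau$, then $R_n(\tau,T)\asymp\hu^2$.
\end{enumerate}
\end{theorem}

By part (iii), the exponents of Corollary~\ref{cor:rates} remain valid for a two-sided range of levels when $r$ is not an integer. This restriction cannot be dropped in general, because an expected maximum is a finite linear combination of expected minima.

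\section{Numerical illustration}\label{sec:num}

The levels used in \cite{BB} range from $0.1$ to $0.9$, which suggests the window $[0.5,0.9]$. Formula \eqref{eq:omega} gives $\tau_c\approx0.969$ for $d=1$. For $d=5$, the rank of their simulated covariates, it gives $\tau_c\approx0.923$. The table lists the exponent $\alpha$ in the rate $n^{-\alpha}$ for $d=1$, evaluated from the formulas above. The Lipschitz exponent is $1/3$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Level $\tau$&0.90&0.92&0.95&0.97&0.99\\
\midrule
Harmonic measure $\omega$&1&0.590&0.334&0.195&0.064\\
Minimax&0.400&0.400&0.400&0.398&0.355\\
Two bandwidths&0.400&0.397&0.387&0.374&0.352\\
One bandwidth&0.400&0.380&0.364&0.352&0.340\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

In the model studied here, smoothness of extremiles on a window improves estimation at every upper level, and one harmonic measure determines by how much. For polynomial small ball probabilities, the rate of \cite{BB} extends up to an explicit critical level and no further. Since quantiles gain nothing from the same assumption, this is a precise sense in which extremiles are the more stable tail summary.

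Our results concern fixed levels and bounded responses. Levels tending to one and heavy tails remain open, as does adaptation to an unknown window. The lower bound of Theorem~\ref{th:main} applies to all estimators, but that of Theorem~\ref{th:fixed} does not cover non-uniform kernels, data-driven bandwidths or local linear terms.

\appendix
\section{Proofs}

\subsection{Notation for proofs}

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on the bandwidths, or on the member of $\M(T)$. For functions on $(0,1)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure. We write $F_0=F(\cdot|x)$, and $F_h$ for the CDF of $Y$ given $X\in\B_h$.

All signed measures $\mu$ below have finite support in a fixed compact subset of $[1,\infty)$. We write $\|\mu\|$ for the total variation norm and put
\[
\Xi_\mu=\int\Xi_z\,\mu(\mathrm dz),\qquad D_\mu(y)=\int y^z\mu(\mathrm dz),\qquad[\mu]=\|yD_\mu'(y)\|_2.
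\]
Then $[\,\cdot\,]$ is a seminorm, and $[\mu]\le C\|\mu\|$.

For $g\in L^2(0,1)$, let $\tilde g(z)=\int_0^1g(y)y^z\de y$. The function $w\mapsto\tilde g(w-1/2)$ is the Laplace transform of $e^{-v/2}g(e^{-v})$. By the Paley--Wiener theorem, this defines an isometry of $L^2(0,1)$ onto the Hardy space $H^2(\mathbb H)$, with squared norm $(2\pi)^{-1}\int|\Phi(iv)|^2\de v$.

Given $T$, $\tau$ and an exponent $\omega\in[0,1]$, we call a real function $g$ an \emph{$(\eps,\gamma)$-direction} if
\[
\int_0^1g=0,\qquad\|g\|_2\le1,\qquad\max_{t\in T}|\langle g,K_t\rangle|\le\eps,\qquad\langle g,K_\tau\rangle\ge\gamma\eps^\omega.
\]

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and put $\chi_h(u)=\chi(\|u-x\|^2/h^2)$. Its first two derivatives vanish unless $h/2<\|u-x\|<h$. Their operator norms are at most $C/h$ and $C/h^2$.

\subsection{Assumptions}

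\subsubsection*{Design}
\begin{enumerate}[label=(D\arabic*)]
\item The function $\pi_x$ is continuous on $[0,1]$, with $\pi_x(0)=0$ and $\pi_x(h)>0$ for $h>0$.
\item There is $C_X$ such that $\|\E(X-x\mid X\in\B_h)\|\le C_Xh^2$ for $0<h\le1$.
\end{enumerate}
Under (D1), $\hl$ and $\hu$ are well defined for $n>1/\pi_x(1)$. They satisfy $\hl<\hu<1$ and tend to zero. Condition (D2) holds if $X-x$ is symmetric. It also holds if the law of $X-x$ has, near zero, a positive Lipschitz density with respect to a symmetric measure, as one sees by subtracting the value of that density at zero.

\subsubsection*{Conditional distribution}
Fix $\Lambda\ge2$. The model $\M(T)$ consists of the conditional densities $f(\cdot|u)$ on $[0,1]$ such that, for all $u,v\in E$:
\begin{enumerate}[label=(M\arabic*)]
\item $\Lambda^{-1}\le f(\cdot|u)\le\Lambda$;
\item $\|f(\cdot|u)-f(\cdot|v)\|_2\le\Lambda\|u-v\|$;
\item for each $t\in T$, $\xi_t$ is Fr\'echet differentiable and $\|\xi_t'(u)-\xi_t'(v)\|\le\Lambda\|u-v\|$.
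\end{enumerate}
Conditions (M1) and (M2) imply (A8) of \cite{BB} with both exponents equal to one. Condition (M3) is our uniform counterpart of their (A1). It controls the second derivative in operator norm and does not require it to be Hilbert--Schmidt.

\subsection{Technical lemmas}

\subsubsection*{Continuation in the level}

The first lemma uses classical tools. Part (i) is the dual form of the two-constants theorem, with duality used as in optimal recovery \cite{Donoho}. Part (ii) carries the Chebyshev construction of \cite{DT,GH} to a slit half-plane.

\begin{lemma}\label{lem:analytic}
Let $T$ be a window.
\begin{enumerate}[label=(\roman*)]
\item For each $\eps>0$ there is a finitely supported signed measure $\nu^\eps$ on $I$ with $\|\nu^\eps\|\le C\eps^{\omega-1}$ and $[\delta_r-\nu^\eps]\le C\eps^\omega$.
\item There is $\gamma\in(0,1]$ such that an $(\eps,\gamma)$-direction exists for each $\eps\in(0,1]$.
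\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau\in T$, take $\nu^\eps=\delta_r$ and $g(y)=\eps(2y-1)$. From now on let $\tau\notin T$, and put $w_0=r+1/2$.

(i) Let $g$ be bounded. Then $\Phi(w)=\tilde g(w-1/2)$ is analytic in $\mathbb H$, and bounded and continuous on its closure. By subharmonicity, $\log|\Phi(w_0)|$ is at most the integral of $\log|\Phi|$ against the harmonic measure of $\mathbb H\setminus[A,B]$ at $w_0$. This measure gives mass $\omega$ to the slit. On the imaginary axis it has mass $1-\omega$ and is dominated by the Poisson measure of $\mathbb H$, whose density is at most one. Jensen's inequality gives
\[
\log|\tilde g(r)|\le\omega\log\max_I|\tilde g|+\frac{1-\omega}2\log\frac{2\pi\|g\|_2^2}{1-\omega}.
\]
By density and the weighted inequality of means, for all $g\in L^2(0,1)$,
\[
|\tilde g(r)|\le C\|g\|_2^{1-\omega}\max_I|\tilde g|^\omega\le C\eps^\omega\|g\|_2+C\eps^{\omega-1}\max_I|\tilde g|.
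\]
The right side is the support function of the convex set of all $D_\mu+e$, where $\mu$ is finitely supported on $I$, $\|\mu\|\le C\eps^{\omega-1}$ and $\|e\|_2\le C\eps^\omega$. By the Hahn--Banach theorem, $y^r$ lies in the closure of this set. Hence $\|y^r-D_\mu\|_2\le2C\eps^\omega$ for one such $\mu$. Put $\nu^\eps(\mathrm dz)=(r/z)\mu(\mathrm dz)$. Then $\|\nu^\eps\|\le r\|\mu\|$ and $[\delta_r-\nu^\eps]=r\|y^r-D_\mu\|_2$.

(ii) Extend $\Theta$ from \eqref{eq:omega} to the first quadrant, using the branch of the square root that behaves like $v^2$ at infinity. It is analytic inside, and bounded and continuous on the closure. The square root is purely imaginary on $(A,B)$. It is real on $(0,A)$, on $(B,\infty)$ and on the imaginary axis. Put
\[
\Theta_0=\Theta(B),\qquad\Theta_1=\int_A^B\frac{\mathrm dv}{\sqrt{(v^2-A^2)(B^2-v^2)}}.
\]
Then $\operatorname{Re}\Theta$ equals $0$ on the imaginary axis and $\Theta_0$ on $[A,B]$. Also, $\operatorname{Im}\Theta$ vanishes on $[B,\infty)$ and is a constant of modulus $\Theta_1$ on $[0,A]$. By reflection, the even extension of $\operatorname{Re}\Theta/\Theta_0$ is harmonic in $\mathbb H\setminus[A,B]$. It is therefore the harmonic measure of the slit. This proves \eqref{eq:omega} and shows that $0\le\operatorname{Re}\Theta\le\Theta_0$.

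Let $\kappa=\pi\Theta_0/\Theta_1$ and $N=\lceil\kappa^{-1}\log(1/\eps)\rceil$, and define
\[
Z(w)=e^{-N\kappa}\cosh\big(N\pi\{\Theta_0-\Theta(w)\}/\Theta_1\big).
\]
This function is real on $(0,\infty)$, so it extends analytically to $\mathbb H$ by reflection. We have $|Z|\le1$ on $\mathbb H$ and $|Z|\le e^{-N\kappa}\le\eps$ on $[A,B]$. Moreover,
\[
|Z(w_0)|=e^{-N\kappa}\cosh\{N\kappa(1-\omega)\}\ge\tfrac12e^{-N\kappa\omega}\ge c\eps^\omega.
\]
The function $(w-1/2)/(w+1/2)^2$ has norm one in $H^2(\mathbb H)$. Hence there is a real $g$ with $\|g\|_2\le1$ and
\begin{equation}\label{eq:direction}
\tilde g(z)=\pm Z(z+1/2)\,\frac z{(z+1)^2}.
\end{equation}
It satisfies $\int g=\tilde g(0)=0$. With the sign chosen so that $\tilde g(r)>0$, it is the required direction.
\end{proof}

\subsubsection*{Upper bounds}

\begin{lemma}\label{lem:linear}
Let $F$ be a CDF on $[0,1]$ with density $\Lambda^{-1}\le f\le\Lambda$. For each $\mu$ there is a function $\psi$ with $\int\psi\de F=0$ and $\|\psi\|_2\le C[\mu]$ such that, for every CDF $G$ on $[0,1]$,
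\[
\Big|\Xi_\mu(G)-\Xi_\mu(F)-\int\psi\de G\Big|\le C\|\mu\|\,\Delta(G,F),\qquad\Delta(G,F)=\int_0^1\frac{(G-F)^2}F\de y.
\]
If $G$ has density $g$, then $\Delta(G,F)\le\Lambda\|g-f\|_2^2$. If $F$ is uniform, $\psi$ equals $D_\mu$ up to an additive constant.
\end{lemma}

\begin{proof}
For $z\ge1$, $a\in(0,1]$ and $b\in[0,1]$, Taylor's formula gives
\[
b^z-a^z-za^{z-1}(b-a)=z(z-1)(b-a)^2\int_0^1(1-v)\{(1-v)a+vb\}^{z-2}\de v.
\]
The last integral lies between $0$ and $1/a$. Thus $\Xi_\mu(G)-\Xi_\mu(F)$ differs by at most $C\|\mu\|\Delta(G,F)$ from
\[
-\int_0^1D_\mu'(F)(G-F)\de y=\int\psi_0\de(G-F),\qquad\psi_0(y)=-\int_y^1D_\mu'(F(v))\de v.
\]
By Hardy's inequality, together with $v\le\Lambda F(v)$ and $\mathrm dv\le\Lambda\de F(v)$,
\[
\|\psi_0\|_2^2\le4\int_0^1v^2D_\mu'(F(v))^2\de v\le4\Lambda^3[\mu]^2.
\]
Take $\psi=\psi_0-\int\psi_0\de F$. The bound on $\Delta$ follows from $(G-F)^2(y)\le y\|g-f\|_2^2$.
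\end{proof}

\begin{lemma}\label{lem:local}
Assume (D1) and (D2), and let $T$ be compact. The following hold uniformly over $\M(T)$ and $h\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $z=r(t)$ with $t\in T$ and $t\ge1/2$, then $|\Xi_z(F_h)-\Xi_z(F_0)|\le Ch^2$.
\item For each $\mu$, $|\Xi_\mu(F_h)-\Xi_\mu(F_0)|\le C(h[\mu]+h^2\|\mu\|)$.
\item For each $\mu$ there is $\psi$ with $\int\psi\de F_h=0$ and $\|\psi\|_2\le C[\mu]$ such that
\[
\E\Big|\Xi_\mu(\hat F_h)-\Xi_\mu(F_h)-\sigma(h)^2\sum_{i=1}^n1\{X_i\in\B_h\}\psi(Y_i)\Big|\le C\|\mu\|\sigma(h)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The densities of $F_h$ and of $F(\cdot|u)$, $u\in\B_h$, are within $\Lambda h$ of $f(\cdot|x)$ in $L^2$. Lemma~\ref{lem:linear} with $F=F_0$ therefore gives (b).

For (a), apply the same lemma once with $G=F_h$, and once with $G=F(\cdot|X)$ averaged over $X\in\B_h$. The linear terms agree, so $\Xi_z(F_h)$ is within $Ch^2$ of $\E\{\xi_t(X)\mid X\in\B_h\}$. By (M2), $\xi_t$ is Lipschitz, so $\|\xi_t'(x)\|\le C$. By (M3) and (D2), this conditional expectation is within $Ch^2$ of $\xi_t(x)$.

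For (c), take $\psi$ from Lemma~\ref{lem:linear} with $F=F_h$. Write $\sigma=\sigma(h)$, and let $k$ be the number of covariates in $\B_h$. It is binomial with mean $\sigma^{-2}$, so
\[
\E(k^{-1};k\ge1)\le2\sigma^2,\qquad\E(1-k\sigma^2)^2\le\sigma^2,\qquad\Pr(k=0)\le\sigma^2.
\]
Given $k\ge1$, the retained responses are independent with CDF $F_h$. Hence $\Delta(\hat F_h,F_h)$ has conditional mean at most $1/k$, and $|\int\psi\de\hat F_h|$ has conditional mean at most $C\|\mu\|k^{-1/2}$. On $\{k\ge1\}$, the absolute value in (c) is at most
\[
C\|\mu\|\Delta(\hat F_h,F_h)+|1-k\sigma^2|\,\Big|\int\psi\de\hat F_h\Big|.
\]
On $\{k=0\}$ it is at most $\|\mu\|$. Taking expectations and using the Cauchy--Schwarz inequality proves (c).
\end{proof}

\begin{lemma}\label{lem:risk}
Assume (D1) and (D2), and let $T$ be a window. Let $1\ge h_1>\dots>h_m$ and $\sigma_j=\sigma(h_j)$. Suppose that $\sigma_m\le h_m$ and that $\sigma_{j+1}\ge2\sigma_j$ for $j\le m-2$. Take $\nu_j=\nu^{\eps_j}$ in \eqref{eq:est}, with any $\eps_j>0$. Then, with $C$ independent of $m$,
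\[
\sup_{\M(T)}\E|\hat\xi-\xi_\tau(x)|\le C\Big\{h_m^{1+\omega}+\sigma_1+\sum_{j=1}^{m-1}h_j^2\eps_j^{\omega-1}+\Big(\sum_{j=1}^{m-1}\sigma_{j+1}^2\eps_j^{2\omega}\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\nu_0=0$, $\nu_m=\delta_r$ and $\mu_j=\nu_j-\nu_{j-1}$. Then
\[
\hat\xi-\xi_\tau(x)=\sum_{j=1}^m\{\Xi_{\mu_j}(F_{h_j})-\Xi_{\mu_j}(F_0)\}+\sum_{j=1}^m\{\Xi_{\mu_j}(\hat F_{h_j})-\Xi_{\mu_j}(F_{h_j})\}.
\]
For any $h\le1$, write $\delta_r=\nu^h+(\delta_r-\nu^h)$. Applying Lemma~\ref{lem:local}(a) to the first part and (b) to the second gives
\[
|\Xi_r(F_h)-\Xi_r(F_0)|\le Ch^{1+\omega}.
\]
By this bound and (a), the first sum is at most $C(h_m^{1+\omega}+\sum_{j<m}\|\nu_j\|h_j^2)$ in absolute value.

Apply (c) to each term of the second sum. Since $\sigma_j\le\sigma_m\le h_m\le h_j$, the remainders obey the same bound in mean. What is left is
\[
\sum_{i=1}^n\sum_{j=1}^m\sigma_j^2\,1\{X_i\in\B_{h_j}\}\psi_j(Y_i),
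\]
a sum of $n$ independent centred variables. By (M1), its variance is at most
\[
\Lambda\sum_{j,l}\sigma_j^2\sigma_l^2\,n\pi_x(h_{j\vee l})\|\psi_j\|_2\|\psi_l\|_2\le C\sum_{j,l}\sigma_{j\wedge l}^2[\mu_j][\mu_l].
\]
The growth assumption gives
\begin{equation}\label{eq:growth}
\sigma_{j\wedge l}/\sigma_{j\vee l}\le2^{1-|j-l|},
\end{equation}
so the variance is at most $C\sum_j\sigma_j^2[\mu_j]^2$. Finally, $[\mu_j]\le[\delta_r-\nu_{j-1}]+[\delta_r-\nu_j]$. Here $[\delta_r-\nu_0]\le C$, $[\delta_r-\nu_m]=0$, and the other terms are bounded in Lemma~\ref{lem:analytic}(i). Since $\sigma_j\le\sigma_{j+1}$, the result follows.
\end{proof}

\subsubsection*{Lower bounds}

\begin{lemma}\label{lem:construct}
Let $T\subset(0,1)$ be compact, $\omega\in[0,1]$ and $\gamma\in(0,1]$. For $j\le m$, let $a_j,h_j>0$ satisfy $h_j^2\le a_j$ and $\sum_ja_j\le3\min_jh_j$. Suppose that an $(h_j^2/a_j,\gamma)$-direction exists for each $j$.

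Let $\phi_j:E\to[-1,1]$ be $C^2$ functions with $\phi_j(x)\ge1/2$, $\|\phi_j'\|\le C_0/h_j$ and $\|\phi_j''\|\le C_0/h_j^2$. Suppose that at each point at most two of them have a nonzero first or second derivative.

Then there are functions $g_j$ with $\int g_j=0$, $\|g_j\|_2\le a_j$ and $\sum_j\|g_j\|_\infty\le1/2$ such that
\[
f_1(y|u)=1+\sum_j\phi_j(u)g_j(y)
\]
belongs to $\M(T)$, and its value of $\xi_\tau(x)$ exceeds that of the uniform density by at least $c\gamma^2\sum_ja_j^{1-\omega}h_j^{2\omega}$. The constant $c$ depends only on $T$, $\tau$ and $C_0$.
\end{lemma}

\begin{proof}
Multiply the $j$th direction by $\gamma a_j$. Set the result to zero where its modulus exceeds $4a_j^2/h_j^2$, and then subtract its mean. Call the outcome $\bar g_j$. The last two steps change the function by at most
\[
\frac{2(\gamma a_j)^2}{4a_j^2/h_j^2}=\frac{\gamma^2h_j^2}2
\]
in $L^1$. Since $0\le K_t\le1$ and $h_j^2\le a_j^{1-\omega}h_j^{2\omega}$, we obtain
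\[
\|\bar g_j\|_2\le\gamma a_j,\quad\|\bar g_j\|_\infty\le\frac{8a_j^2}{h_j^2},\quad\max_{t\in T}|\langle\bar g_j,K_t\rangle|\le2h_j^2,\quad\langle\bar g_j,K_\tau\rangle\ge\frac{\gamma^2}2a_j^{1-\omega}h_j^{2\omega}.
\]
Put $g_j=\eta\bar g_j$ for a small constant $\eta$. Then $\sum_j\|g_j\|_\infty\le72\eta\le1/2$, which gives (M1). The derivative of $u\mapsto f_1(\cdot|u)\in L^2$ has norm at most $\eta\sum_jC_0a_j/h_j\le3C_0\eta$, which gives (M2).

For (M3), first let $t\in T$ with $t\ge1/2$, and put $z=r(t)$. The conditional CDF is $F=y+\sum_j\phi_j(u)G_j(y)$, where $G_j(y)=\int_0^yg_j$. We have $y/2\le F\le3y/2$ and $|G_j|\le y/2$, so we may differentiate in $u$ under the integral:
\[
\xi_t''(u)=-\sum_j\phi_j''(u)\int_0^1zF^{z-1}G_j\de y-\int_0^1z(z-1)F^{z-2}\,\partial_uF\otimes\partial_uF\de y.
\]
Since $|G_j|\le\eta a_j\sqrt y$, we have $\|\partial_uF\|\le3C_0\eta\sqrt y$. Also $F^{z-2}\le2/y$. The last term therefore has norm at most $C\eta^2$.

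For every $j$, both $|G_j|$ and $|F-y|$ are at most $3\eta h_j\sqrt y$. Moreover, $|F^{z-1}-y^{z-1}|\le C|F-y|/y$, and $\int zy^{z-1}G_j\de y=-\langle g_j,K_t\rangle$. It follows that
\[
\Big|\int_0^1zF^{z-1}G_j\de y\Big|\le2\eta h_j^2+C\eta^2h_j^2.
\]
At most two of the $\phi_j''(u)$ are nonzero, so $\|\xi_t''(u)\|\le C\eta\le2$ for small $\eta$. For $t<1/2$, apply the same computation to $1-Y$, using $\int g_j(y)(1-y)^{r(1-t)}\de y=-\langle g_j,K_t\rangle$.

Finally, apply Lemma~\ref{lem:linear} with $F$ uniform. The increase in $\xi_\tau(x)$ is at least
\[
\sum_j\phi_j(x)\langle g_j,K_\tau\rangle-C\Big(\sum_j\|g_j\|_2\Big)^2\ge\frac{\eta\gamma^2}4\sum_ja_j^{1-\omega}h_j^{2\omega}-C\eta^2\gamma^2h_1^2.
\]
As $h_1^2\le a_1^{1-\omega}h_1^{2\omega}$, the second term is at most half the first when $\eta$ is small.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Suppose that a real parameter differs by $\delta$ between $f_0\equiv1$ and a conditional density $f_1$. Suppose that an estimator has the same law under $f_1$ as under a conditional density $f_2$, possibly $f_1$ itself, with $n\E\|f_2(\cdot|X)-1\|_2^2\le C_1$. Then its mean absolute error is at least $\delta e^{-C_1}/8$ under $f_0$ or under $f_1$.
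\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the samples under $f_2$ and $f_0$ is at most $n$ times the $\chi^2$ divergence for one observation, hence at most $C_1$. Every test between two laws with divergence at most $C_1$ has an error probability of at least $e^{-C_1}/4$ under one of them \cite[Theorem 2.2]{Tsybakov}. Apply this to the test that selects the parameter value nearer to the estimator.
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{1. Bandwidths.} Start from $h_1=\hu$. Given $h_j>\hl$, let $h'$ be the largest $h\le h_j/2$ with $\sigma(h)\ge2\sigma(h_j)$, and put $h_{j+1}=\max\{h',\hl\}$. Stop when $h_m=\hl$. With $\sigma_j=\sigma(h_j)$, we have $h_j^2\le\sigma_j\le h_j$ for all $j$, and
\begin{align}
&h_{j+1}\le h_j/2\quad\text{and}\quad\sigma_{j+1}\ge2\sigma_j&&(j\le m-2),\label{eq:L1}\\
&h_{j+1}\ge h_j/2\quad\text{or}\quad\sigma_{j+1}\le2\sigma_j&&(j\le m-1).\label{eq:L2}
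\end{align}
Property \eqref{eq:L2} uses the continuity of $\sigma$. Property \eqref{eq:L1} implies \eqref{eq:growth}.

Put $p=2/(1+\omega)$ and $\Psi(h)=h^{2\omega}\min\{h,\sigma(h)\}^{1-\omega}$, and define
\[
\Psi_j=\Psi(h_j)=h_j^{2\omega}\sigma_j^{1-\omega},\qquad\Psi_j^+=h_j^{2\omega}\sigma_{j+1}^{1-\omega},\qquad S=\Big(\sum_{j=1}^m\Psi_j^p\Big)^{1/p}.
\]
By \eqref{eq:L2}, $\Psi_j^+\le4\max\{\Psi_j,\Psi_{j+1}\}$. Hence $\sum_{j<m}(\Psi_j^+)^p\le CS^p$.

We claim that $S\asymp\rho_n$. On $(h_j/2,h_j]$ we have $\Psi\ge\Psi_j/4$, and these intervals cover each point at most twice. Thus $S\le C\rho_n$. Conversely, on $[h_{j+1},h_j]$ we have $\Psi(h)\le h^{2\omega}\sigma_{j+1}^{1-\omega}$, so the integral of $\Psi^p\de h/h$ there is at most $C(\Psi_j^+)^p$. Over $(0,h_m]$ that integral equals $h_m^2/2=\Psi_m^p/2$. Thus $\rho_n\le CS$.

\emph{2. Upper bound.} For $j<m$, set
\[
\theta_j=(\Psi_j^+/S)^{1/(1+\omega)},\qquad\eps_j=\frac{h_j^2}{\theta_j\sigma_{j+1}}.
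\]
Then $\sum_j\theta_j^2\le C$, and
\[
h_j^2\eps_j^{\omega-1}=\Psi_j^+\theta_j^{1-\omega}=S\theta_j^2,\qquad\sigma_{j+1}\eps_j^\omega=\Psi_j^+\theta_j^{-\omega}=S\theta_j.
\]
Also $h_m^{1+\omega}=\Psi_m\le S$ and $\sigma_1=\Psi_1\le S$. Lemma~\ref{lem:risk} bounds the risk by $CS$.

\emph{3. Lower bound.} For $j\le m$, now set
\[
\theta_j=(\Psi_j/S)^{1/(1+\omega)},\qquad a_j=\max\{\theta_j\sigma_j,h_j^2\}.
\]
Then $\sum_j\theta_j^2=1$ and $h_j^2\le a_j\le\sigma_j$. By \eqref{eq:L1}, $\sum_ja_j\le3\sigma_m=3h_m$. The shells on which the functions $\chi_{h_j}$, $j<m$, have nonzero derivatives are disjoint. Lemmas~\ref{lem:analytic}(ii) and \ref{lem:construct} therefore apply with $\phi_j=\chi_{h_j}$. They give $f_1\in\M(T)$ whose target differs from that of $f_0\equiv1$ by at least
\[
c\sum_ja_j^{1-\omega}h_j^{2\omega}\ge c\sum_j\theta_j^{1-\omega}\Psi_j=cS.
\]
By \eqref{eq:growth},
\[
n\E\|f_1(\cdot|X)-1\|_2^2\le\sum_{j,l}\frac{a_ja_l}{\sigma_{j\vee l}^2}\le C\sum_j\frac{a_j^2}{\sigma_j^2}\le C\sum_j\Big(\theta_j^2+\frac{\sigma_1^2}{\sigma_j^2}\Big)\le C,
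\]
where we used $h_j^2\le h_1^2=\sigma_1$. Since $f_0\in\M(T)$, Lemma~\ref{lem:twopoint} gives $R_n(\tau,T)\ge cS$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In case (i), $\hu\asymp n^{-1/(d+4)}$ and $\hl\asymp n^{-1/(d+2)}$. The interval $(0,\hl]$ contributes $\Psi(\hl)^p/2$ to $\rho_n^p$. On $[\hl,\hu]$,
\[
\Psi(h)\asymp n^{-(1-\omega)/2}\,h^{\{(d+4)\omega-d\}/2}.
\]
If the power of $h$ is positive, then $\rho_n\asymp\Psi(\hu)=\hu^2$. If it is negative, then $\rho_n\asymp\Psi(\hl)=\hl^{1+\omega}$. If it is zero, then $\rho_n\asymp n^{-(1-\omega)/2}(\log n)^{(1+\omega)/2}$ with $\omega=d/(d+4)$.

In case (ii), both $\hl$ and $\hu$ have order $(\log n)^{-1/q}$. We have $\Psi(h)^p\le h^2$, with equality for $h\le\hl$. Hence $\hl^2/2\le\rho_n^p\le\hu^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We equalise the losses between consecutive scales, as is done for the grids of batched bandits \cite{Perchet}.

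\emph{1. Reference scales.} Write $\alpha=\alpha_m$ and $\ell_j=\sum_{i=0}^{j-1}\lambda^i$, with $\ell_0=0$. Clearly $\alpha<2/(d+4)$. Substituting $1/\ell_m>1-\lambda$ in the definition of $\alpha$ gives $\alpha<(1+\omega)/(d+2)$. For $0\le j\le m$, set
\[
e_j=\frac\alpha2+\frac{\ell_j}d\Big(1-\frac{(d+4)\alpha}2\Big),\qquad b_j=n^{-e_j},\qquad s_j=(nb_j^d)^{-1/2}\asymp\sigma(b_j).
\]
The $e_j$ increase strictly, and the definition of $\alpha$ gives $e_m=\alpha/(1+\omega)<1/(d+2)$. From $\ell_{j+1}=1+\lambda\ell_j$ we get $2\omega e_j+(1-\omega)(1-de_{j+1})/2=\alpha$. Consequently, for $0\le j<m$,
\begin{equation}\label{eq:equal}
b_0^2=s_1=b_m^{1+\omega}=b_j^{2\omega}s_{j+1}^{1-\omega}=n^{-\alpha},\qquad b_j^2\le s_{j+1}\le b_j.
\end{equation}

\emph{2. Upper bound.} Take $h_j=b_j$ for $1\le j\le m$, and $\eps_j=b_j^2/s_{j+1}$ for $1\le j<m$. For large $n$ the conditions of Lemma~\ref{lem:risk} hold, because $e_1<\dots<e_m<1/(d+2)$. By \eqref{eq:equal}, each term in its bound is $O(n^{-\alpha})$.

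\emph{3. A gap between radii.} Choose $c_1\in(0,1/2)$ such that $\pi_x(c_1h)\le\pi_x(h/2)/3$ for all $h\le1$. Suppose that
\[
h\le1,\qquad0\le h'\le c_1h,\qquad h^2\le a\le h,\qquad na^2\pi_x(h')\le C.
\]
We claim that an estimator in $\mathcal E_m$ with no radius in $(h',h)$ has maximal risk at least $ca^{1-\omega}h^{2\omega}$.

Let $\phi=\chi_{c_1h}-\vartheta\chi_h$, with $\vartheta$ chosen so that $\E\{\phi(X);X\notin\B_{h'}\}=0$. Then
\[
0\le\vartheta\le\frac{\pi_x(c_1h)}{\pi_x(h/2)-\pi_x(h')}\le\frac12.
\]
Thus $|\phi|\le1$ and $\phi(x)\ge1/2$. Lemmas~\ref{lem:analytic}(ii) and \ref{lem:construct}, with a single term, give $f_1=1+\phi g\in\M(T)$ with $\|g\|_2\le a$. Its target differs from that of $f_0$ by at least $ca^{1-\omega}h^{2\omega}$.

Outside $\B_{h'}$, the function $\phi$ vanishes except on the shell $h'<\|u-x\|<h$. It has mean zero on this shell, and all the indicators used by the estimator are constant there. The estimator therefore has the same law under $f_1$ as under $f_2=1+1_{\B_{h'}}\phi g$. Since $n\E\|f_2(\cdot|X)-1\|_2^2\le na^2\pi_x(h')\le C$, Lemma~\ref{lem:twopoint} proves the claim. Taking $h'=0$ and $a=h$ gives the last assertion of the theorem.

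\emph{4. Lower bound.} Put $b_{m+1}=0$. One of the $m+1$ disjoint intervals $(b_{j+1},b_j)$, $0\le j\le m$, contains none of the $m$ radii. For large $n$ we have $b_{j+1}\le c_1b_j$. Apply the claim with $h=b_j$ and $h'=b_{j+1}$, taking $a=s_{j+1}$ if $j<m$ and $a=b_m$ if $j=m$. By \eqref{eq:equal}, the maximal risk is at least $cn^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
(i) By Lemma~\ref{lem:local}(b) and (c), the estimator $\Xi_r(\hat F_{\hl})$ has risk at most $C\hl$. For the lower bound, let $g$ be the normalised component of $y^r$ orthogonal to $1$ and to the finitely many $y^{r(t)}$, $t\in T$. It exists because distinct powers are linearly independent. With exponent $\omega=0$, it is an $(\eps,\gamma)$-direction for every $\eps$ and a fixed $\gamma>0$. Apply Lemmas~\ref{lem:construct} and \ref{lem:twopoint} with one term, $a_1=h_1=\hl$ and $\phi_1=\chi_{\hl}$.

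(ii) Let $G$ be smooth, with compact support in $(0,1)\setminus T$ and $G(\tau)=1$. For small $\eta$, the conditional CDF $F(y|u)=y+\eta\hl\chi_{\hl}(u)G(y)$ satisfies (M1) and (M2). Its quantile of level $t\in T$ equals $t$ for all $u$. Since $F(\tau|x)-\tau=\eta\hl$ and the density is at most $\Lambda$, its quantile of level $\tau$ at $x$ differs from $\tau$ by at least $\eta\hl/\Lambda$. Lemma~\ref{lem:twopoint} applies because $n\hl^2\pi_x(\hl)=1$.

(iii) Suppose first that $r$ is not an integer. The upper bound follows from $\M(T)\subset\M([1/2,\tau_2])$. For the lower bound, let $\hl\le\eps\le1$ and $Q=\lceil(\log\hl)^2\rceil$. Take the function \eqref{eq:direction} for the window $[1/2,\tau_2]$ and multiply it by
\[
e^{-\sqrt{z+1/2}}\prod_{k=1}^Q\frac{z-k}{z+k+1}.
\]
This factor is analytic and has modulus at most one for $\operatorname{Re}z>-1/2$. The product is therefore the transform of a real $g$ with $\|g\|_2\le1$, $\int g=0$ and $\max_I|\tilde g|\le\eps$. In addition, $\tilde g(k)=0$ for integers $0\le k\le Q$, and $|\tilde g(k)|\le e^{-\sqrt Q}\le\eps$ for $k>Q$.

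For $t\in[\tau_0,1/2]$ and $s=r(1-t)$, the binomial series gives
\[
|\langle g,K_t\rangle|=\Big|\sum_{k\ge0}(-1)^k\binom sk\tilde g(k)\Big|\le C\eps,
\]
since $|\binom sk|\le Ck^{-2}$ for $k\ge1$, uniformly over $s$ in a compact subset of $[1,\infty)$.

At $z=r$, no factor of the product vanishes. For $k>r$, the $k$th factor has modulus $1-(2r+1)/(k+r+1)$. Hence $|\tilde g(r)|\ge cQ^{-(2r+1)}\eps^\omega$. After division by a constant and a possible change of sign, $g$ is an $(\eps,\gamma)$-direction for $T$, with $\gamma=cQ^{-(2r+1)}$.

In step 3 of the proof of Theorem~\ref{th:main}, all the ratios $h_j^2/a_j$ lie in $[\hl,1]$. That step therefore applies with these directions. It gives $R_n(\tau,T)\ge c\gamma^2\rho_n$, which is the stated bound.

Now let $r$ be an integer and $\tau_0\le1-\tau$. The levels $t_k=1-2^{-1/k}$, $1\le k\le r$, lie in $T$. The binomial theorem gives
\[
\xi_\tau=\sum_{k=1}^r(-1)^{k-1}\binom rk\xi_{t_k}.
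\]
Thus (M3) holds at $\tau$ with a larger constant. By Lemma~\ref{lem:local}(a) and (c), $\Xi_r(\hat F_{\hu})$ has risk at most $C\hu^2$. For the matching lower bound, note that $2y-1$ is a $(1,\gamma)$-direction for a fixed $\gamma>0$. Apply Lemmas~\ref{lem:construct} and \ref{lem:twopoint} with one term, $h_1=\hu$, $a_1=\hu^2$ and $\phi_1=\chi_{\hu}$.
\end{proof}

\end{document}
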